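# On The Solvability Of The Gumbel-Softmax And The Gaussian-Softmax Probability Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gumbel-Argmax probabilities are given by a formula, the softmax. The Gumbel-Softmax and Gaussian-Softmax probabilities are expectations, and are usually estimated by sampling. We determine when they have a closed form, i.e., an expression built from algebraic operations, exponentials and indefinite integrals. The Gumbel-Softmax distribution over $d$ outcomes at temperature $\tau$ has a closed form if and only if $d\le3$ and $\tau$ is rational. The Gaussian-Softmax distribution never has one. We also measure which special functions are needed. For $\tau=m/n$ in lowest terms and generic parameters, solutions of linear differential equations of order $\Theta_\tau((m+n)^d)$ are necessary and sufficient. For irrational $\tau$, and for Gaussian perturbations at any temperature, the probabilities generically satisfy no algebraic differential equation. We conclude with an explicit formula for three outcomes.

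## 1 Introduction

Perturbation models turn parameters $\theta\in\mathbb R^d$ into a discrete distribution by adding noise $\gamma$ and applying an argmax or a softmax. Cohen Indelman and Hazan [1] treat the mean $\mathbb E_\gamma[\mathrm{softmax}(\theta+\gamma)]$ as a probability model in its own right. They show that it shares two properties with the softmax. After normalizing $\theta$, it represents every positive distribution, and it does so uniquely.

The softmax has a third useful property: it can be written down. For two outcomes, so can the Gumbel-Softmax. With $a_i=e^{\theta_i}$, its first probability is
$$\frac{a_1}{a_1-a_2}-\frac{a_1a_2(\theta_1-\theta_2)}{(a_1-a_2)^2}.$$
Are there such formulas for more outcomes, for other temperatures, or for Gaussian noise? If not, would classical special functions suffice?

We answer both questions. The *level* of a function is the least $r$ such that it can be built from algebraic operations, integrals and solutions of linear differential equations of order at most $r$. Level one means closed form. Table 1 gives the level of a probability as a function of its own parameter.

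| Model | Level |
|---|---|
| Gumbel-Argmax, Gaussian-Argmax | $1$ |
| Gumbel-Softmax, $\tau=m/n$, $d\le3$ | $1$ (Theorem 4.4) |
| Gumbel-Softmax, $\tau=m/n$, $d\ge4$ | at least $2\lfloor d/2\rfloor-2$ for every $\theta$, and $\Theta_\tau((m+n)^d)$ for almost every $\theta$ (Theorem 4.5) |
| Gumbel-Softmax, $\tau$ irrational | $\infty$ for almost every $\theta$ (Theorem 5.2) |
| Gaussian-Softmax, any $\tau$ | $\infty$ for almost every $\theta$ (Theorem 5.2) |

*Table 1: Solvability of the perturbation models. The first row is classical.*

In particular, for $d\ge6$ no combination of Bessel functions, Gauss hypergeometric functions and elliptic integrals expresses the Gumbel-Softmax. These statements concern exact formulas and do not limit numerical approximation.

Section 3 defines levels and recalls the algebraic tools. Section 4 treats rational temperatures through the monodromy of a differential equation. Section 5 treats the remaining models through a difference equation. Section 6 gives the formula for three outcomes.

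## 2 Related work

The Gumbel-Softmax random vector has an explicit density [2, 3]. Chow [4] computed its log-ratio moments and Fisher information. Our subject is its mean, for which we know of no earlier impossibility theorem. For two outcomes, the Gaussian-Softmax mean is the logistic-normal integral, which Pirjol [5] related to the Mordell integral. The binary Gumbel-Softmax mean is essentially a second logarithmic derivative of the double sine function, which is differentially algebraic for rational periods [6]. Our treatment of these binary cases applies a known criterion that descends from Hölder's theorem on the gamma function [7].

At $\tau=1$, the Gumbel-Softmax probabilities are derivatives of Bessel moments that physicists call vacuum banana integrals (Section 6). Banana integrals are known to involve dilogarithms, elliptic integrals and Calabi–Yau periods [8, 9], so a transition at $d=4$ is to be expected once this link is made. Brunello et al. [10] prove irreducibility of the banana monodromy under a non-resonance condition. Our equations are resonant. We treat every rational temperature and every parameter vector, and we bound the order of the equations that any formula must use.

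The notion of level follows Singer [11]. The algebraic treatment of Mellin convolution follows Loeser and Sabbah [12] and Katz [13]. The use of a pseudo-reflection to identify a Galois group comes from Beukers and Heckman [14] and Katz [13].

## 3 Background

### 3.1 Perturb-Softmax probability distributions

Let $d\ge2$ and $\tau>0$, and let $\gamma$ have i.i.d. standard Gumbel or standard Gaussian coordinates. Define
$$p(\theta)=\mathbb E_\gamma[\mathrm{softmax}((\theta+\gamma)/\tau)].$$
This map is real analytic, since the integrand is holomorphic and bounded for $|\mathrm{Im}\,\theta_j|<\pi\tau/4$. It is a gradient [1], so $\partial_jp_i=\partial_ip_j$. If $\gamma'$ is an independent Gumbel vector, the Gumbel-max identity gives
$$p_i(\theta)=\mathbb P[i=\arg\max(\theta+\gamma+\tau\gamma')].\tag{1}$$
For fixed $\theta_2,\dots,\theta_d$ we call $f(z)=p_1(z,\theta_2,\dots,\theta_d)$ the *response function*.

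### 3.2 Closed forms and levels

Fix $r\ge1$. Consider finite towers $\mathbb C(z)=\mathbb F_0\subset\dots\subset\mathbb F_l$ of differential fields of meromorphic functions on an interval, in which each step adjoins one of the following:

1. an algebraic element;
2. an antiderivative;
3. the solutions, with their derivatives, of a homogeneous linear differential equation of order at most $r$ over the previous field.

The *level* $\ell(f)$ is the least $r$ for which $f$ lies in such a tower, and is $\infty$ if there is none. Level one is the class of Liouvillian functions. It contains the elementary functions, the error function and the polylogarithms. Bessel and Gauss hypergeometric functions have level at most two. A function of finite level satisfies an algebraic differential equation, since the tower has finite transcendence degree.

A model has a *closed form* if each $p_i$ has level one in each $\theta_j$, with the other parameters fixed. The Gaussian-Argmax has one. Indeed, the derivative of a multivariate normal distribution function along a line is a sum of Gaussian factors times such functions in one dimension less, and induction applies.

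### 3.3 Differential operators and Galois groups

Let $\delta=x\,d/dx$, so that $\delta x=x(\delta+1)$. We use the rings
$$D_+=\mathbb C[x]\langle\delta\rangle,\quad D=\mathbb C[x^{\pm1}]\langle\delta\rangle,\quad B=\mathbb C(x)\langle\delta\rangle,\quad A=\mathbb C(\delta)\langle x^{\pm1}\rangle.$$
Both $A$ and $B$ are Ore localizations of $D$. Localization is exact, and it sends a simple module to a simple module or to zero. The quotient of $D$ by a nonzero left ideal is holonomic and has finite length [15].

A $B$-module of finite dimension over $\mathbb C(x)$ has a Galois group. This algebraic group acts faithfully on the solutions and contains the monodromy. Subquotients of the module correspond to subquotients of this representation. Tensor products of semisimple modules are semisimple. See [16] for these facts.

**Lemma 3.1 (Galois obstruction).** *Let $q$ be analytic on $(0,\infty)$ with $Bq$ finite-dimensional. Suppose that $z\mapsto q(e^{-nz})$ has level at most $r$, where $n>0$. If $G$ is the Galois group of a subquotient of $Bq$, then every simple subalgebra of $\mathrm{Lie}(G)$ embeds in $\mathfrak{gl}_r$.*

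Appendix A.1 gives the proof, which follows the idea of [11].

A *pseudo-reflection* is an invertible map $g$ with $\mathrm{rank}(g-1)=1$. We use the following published result.

**Theorem 3.2 ([13, Theorem 1.4]).** *A semisimple Lie subalgebra of $\mathrm{End}(W)$ that acts irreducibly and is normalized by a pseudo-reflection is $\mathfrak{sl}(W)$, $\mathfrak{so}(W)$ or $\mathfrak{sp}(W)$.*

## 4 Gumbel-Softmax distributions at rational temperatures

Let $\tau=m/n$ in lowest terms. In this section $j$ ranges over $2,\dots,d$, and
$$N=m+n,\quad \kappa=m^mn^n,\quad \epsilon=(-1)^N,\quad a_j=e^{n\theta_j},\quad b_j=a_j^{1/N},\quad b=\sum_jb_j.$$
We call $\theta$ *generic* if the $N^{d-1}$ sums $\sum_j\zeta_jb_j$, with $\zeta_j^N=1$, are distinct. Almost every $\theta$ is generic.

### 4.1 The differential equation

Let $Y=E^nE'^m$, where $E,E'$ are independent standard exponential variables, and let $S(x)=\mathbb P[Y>x]$. Since $e^{-n(\gamma_i+\tau\gamma_i')}$ has the law of $Y$, Equation (1) gives $f(z)=q(e^{-nz})$, where
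$$q=TH,\qquad H(x)=\prod_jS(a_jx),\qquad Th(x)=\mathbb E[h(xY)].$$
The moments $\phi(s)=\mathbb E[Y^s]=\Gamma(1+ns)\Gamma(1+ms)$ satisfy
$$\phi(s+1)=Q(s)\phi(s),\qquad Q(s)=\prod_{k=1}^n(ns+k)\prod_{k=1}^m(ms+k).$$
The Mellin transform of $S$ is $\phi(s)/s$, and therefore
$$R(-\delta)S=xS,\qquad R(s)=\frac{sQ(s)}{s+1}.\tag{2}$$
The polynomials $Q$ and $R$ have degree $N$ and leading coefficient $\kappa$.

The exponents of (2) at zero are $0$, $1$, the fractions $k/n$ with $0<k<n$, and the fractions $k/m$ with $0<k<m$. Only the first two are congruent modulo $\mathbb Z$. The double poles of $\phi(s)/s$ show that the coefficient of $\log x$ in $S$ is
$$S_1(x)=\sum_{k\ge1}\frac{k(\epsilon x)^k}{\phi(k)}.$$
Let $\mu$ denote monodromy around zero. On the solutions of (2), $\mu^{mn}$ is unipotent, and $\mu$ has exactly one nontrivial Jordan block. That block has size two.

Let $M$ be the free $\mathbb C[x]$-module on symbols $e_i$, for $i\in\{0,\dots,N-1\}^{d-1}$. The symbol $e_i$ stands for the product $\prod_j(\delta^{i_j}S)(a_jx)$. The Leibniz rule and (2) make $M$ a $D_+$-module. Let $V$ be the $\mathbb C[x^{\pm1}]$-span of the products themselves. Finally, let $\psi$ be the automorphism of $A$ with $\psi(\delta)=\delta$ and $\psi(x)=xQ(\delta)$.

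**Lemma 4.1 (Simplicity).** *The $D$-module $V$ is simple, so $V=DH$. Its elements decay faster than every power at infinity. For generic $\theta$ we have $BH\cong\mathbb C(x)\otimes M$. If $U\in D_+$ and $h$ is a $\mathbb C[x]$-combination of the products, then*
$$T(Uh)=\psi(U)Th.\tag{3}$$

**Lemma 4.2 (Singular points).** *The dimension of $Bq$ is at most $N^{d-1}$. At $x_0=\epsilon b^{-N}$ the module $Bq$ is at worst regular singular, and its local monodromy $g$ satisfies $\mathrm{rank}(g-1)\le1$. For generic $\theta$, the same holds at every point of $\mathbb C^*$.*

The proofs are in Appendices A.2 and A.3.

Next we isolate an irreducible factor of $Bq$. Let $\mathcal K$ be the space of finite sums of terms $cx^\alpha\log^lx$, with $\alpha\in\mathbb C$. These are the functions annihilated by a nonzero polynomial in $\delta$.

Let $\mathcal H$ be the space of solutions near zero of the annihilator $\mathrm{Ann}_D(H)$. Its elements are sums of products of rescaled solutions of (2). They are therefore series in $x^\alpha\log^lx$ with $\alpha\in\frac1{mn}\mathbb Z_{\ge0}$. A function $F$ that is holomorphic at these exponents acts termwise, by
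$$F(\delta)(x^\alpha\log^lx)=\partial_\alpha^l\big(F(\alpha)x^\alpha\big).$$
Put
$$\mathcal H'=(\mu^m-1)(\mu^n-1)\mathcal H.$$
The function $H$ has degree $d-1$ in $\log x$, with leading coefficient $h_*=\prod_jS_1(a_jx)$. So $(\mu^{mn}-1)^{d-1}H$ is a nonzero multiple of $h_*$. Since $(\mu^{mn}-1)^2H\in\mathcal H'$, for $d\ge3$ we obtain
$$h_*\in\mathcal H',\qquad(\mu^{mn}-1)^{d-3}\mathcal H'\ne0.\tag{4}$$
Thus a logarithm survives in $\mathcal H'$ as soon as $d\ge4$. This is the source of the threshold.

**Lemma 4.3 (An irreducible factor).** *Let $d\ge3$. There are a nonzero polynomial $P$ and an operator $L\in D$, irreducible in $B$, with the following properties.*

1. *$B/BL$ is a subquotient of $Bq$, and $LP(\delta)q\in\mathcal K$.*
2. *The map $P(\delta)\phi(\delta)$ commutes with $\mu$ and embeds $\mathcal H'$ in the solutions of $L$. Every nonzero function in its image generates a simple $D$-module.*

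The proof is in Appendix A.4. In particular, $L$ has the nonzero solution $y_1=P(\delta)y$, where
$$y=\phi(\delta)h_*=\sum_{k_2,\dots,k_d\ge1}\phi\Big(\sum_jk_j\Big)\prod_j\frac{k_j(\epsilon a_jx)^{k_j}}{\phi(k_j)}.\tag{5}$$

### 4.2 At most three outcomes

**Theorem 4.4 (Solvability of Gumbel-Softmax).** *If $\tau$ is rational and $d\le3$, then the Gumbel-Softmax distribution has a closed form.*

*Proof.* For $d=2$, the variable $e^{\gamma_2-\gamma_1}$ has density $(1+t)^{-2}$. Substituting $t=v^m$ gives
$$f(z)=\int_0^\infty\frac{mv^{m-1}\,dv}{(1+v^m)^2\,(1+e^{(\theta_2-z)/\tau}v^n)},$$
which is elementary by partial fractions.

Let $d=3$. The series
$$\rho(X,X')=\sum_{k,l\ge0}kl\binom{m(k+l)}{mk}X^kX'^l$$
is rational, being obtained from a multisection of $1/(1-X-X')$ by applying $XX'\partial_X\partial_{X'}$. By (5), for small $x$,
$$y(x)=\frac1{2\pi i}\oint_{|v|=1}\rho\big(\epsilon a_2x(1+v^{-1})^n,\ \epsilon a_3x(1+v)^n\big)\frac{dv}v.$$
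The residue theorem shows that $y$ is algebraic, and hence so is $y_1$. Since $L$ is irreducible, the conjugates of $y_1$ span its solutions, which are therefore all algebraic.

Variation of constants in $LP(\delta)q\in\mathcal K$ shows that $P(\delta)q$ has level one. So does $q$, because $P(\delta)$ is a product of first-order operators.

Finally, $\partial_1p_2=\partial_2p_1=nTh$, with $h=(\delta S)(a_2x)S(a_3x)$. By Lemma 4.1, $x^kh=UH$ for some $k\ge0$ and $U\in D_+$. Equation (3) gives $(xQ(\delta))^kTh=\psi(U)q$. The operator on the left is again a product of first-order operators, so $p_2$ has level one in $\theta_1$. Symmetry covers the remaining pairs. ∎

### 4.3 Four or more outcomes

**Theorem 4.5 (Unsolvability of Gumbel-Softmax).** *Let $\tau=m/n$ in lowest terms and $d\ge4$. For every $\theta_2,\dots,\theta_d$,*
$$2\lfloor d/2\rfloor-2\le\ell(f)\le(m+n)^{d-1}.$$
*For generic $\theta$ we also have $\ell(f)\ge(m+n)^{d-3}/(2mn)$.*

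*Proof.* The upper bound follows from Lemma 4.2. Let $G$ be the Galois group of $L$. It acts irreducibly, so $\mathfrak g=\mathrm{Lie}(G)$ is reductive. Put $\mathfrak s=[\mathfrak g,\mathfrak g]$.

*Step 1: a nilpotent element.* By (4) and Lemma 4.3, $\mu\in G$ has a Jordan block of size $k\ge d-2\ge2$. The logarithm of its unipotent part lies in $\mathfrak s$. By Clifford's theorem, the solution space is a direct sum of irreducible $\mathfrak g$-modules whose isomorphism types are conjugate under $G$. Hence each irreducible $\mathfrak g$-submodule carries a nilpotent element of $\mathfrak s$ with a Jordan block of size $k$.

*Step 2: a pseudo-reflection.* The coefficient of $(\epsilon x)^w$ in (5) is
$$\sum_{k_2+\dots+k_d=w}\Big(\prod_jk_j\Big)\Big[(nw)!\prod_j\frac{b_j^{nk_j}}{(nk_j)!}\Big]\Big[(mw)!\prod_j\frac{b_j^{mk_j}}{(mk_j)!}\Big].$$
The brackets are at most $b^{nw}$ and $b^{mw}$. By Stirling's formula, both bounds are attained up to factors $e^{o(w)}$ when $k_j=wb_j/b+O(1)$. The coefficients are nonnegative, so Pringsheim's theorem shows that $y$ is singular at $x_0$. So is $y_1$, since $y$ solves $P(\delta)y=y_1$ and $P(\delta)$ is nonsingular at $x_0$.

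Suppose that the local monodromy $g$ at $x_0$ fixed $y_1$. The singularity is regular, so it would be a pole. Taking principal parts at $x_0$ would then be a nonzero $D$-linear map on $Dy_1$. Its kernel contains $(x-x_0)^ly_1$ for large $l$, which contradicts the simplicity of $Dy_1$. Hence $g\ne1$ on the solutions of $L$, and by Lemma 4.2 it is a pseudo-reflection.

*Step 3: the Lie algebra.* A pseudo-reflection in $G$ fixes a nonzero vector of each irreducible $\mathfrak g$-submodule, since these have dimension at least two. It therefore preserves each of them. In a decomposition into irreducibles, $g$ acts nontrivially on exactly one summand $W$. By Theorem 3.2, $\mathfrak s|_W$ is $\mathfrak{sl}(W)$, $\mathfrak{sp}(W)$ or $\mathfrak{so}(W)$.

The smallest nontrivial representation of a simple factor has dimension $\dim W$, except for $\mathfrak{so}_3,\mathfrak{so}_4,\mathfrak{so}_5,\mathfrak{so}_6$. For these it has dimension $2,2,4,4$, and nilpotent Jordan blocks have size at most $3,3,5,5$. In every case Lemma 3.1 gives
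$$\ell(f)\ge\max\{2\lfloor k/2\rfloor,\ \tfrac12\dim W\}.\tag{6}$$
This proves the bound for every $\theta$.

*Step 4: generic parameters.* No other summand is isomorphic to $W$, since $g$ would not preserve the graph of an isomorphism. The solution space is therefore the direct sum of the distinct $G$-translates of $W$. Let $s$ be their number.

The group $G/G^0$ is the Galois group of a finite extension of $\mathbb C(x)$, so it is generated by local monodromies at points of $\mathbb C$. Those at points of $\mathbb C^*$ preserve every translate, by Lemma 4.2 and Step 3. Hence $\mu$ permutes the translates in a single cycle, and is conjugate as a linear map to $e^{2\pi i/s}\mu$. Every generalized eigenspace of $\mu$ thus has dimension at most $\dim W$. Since $\mu$ has at most $mn$ eigenvalues on $\mathcal H'$,
$$\dim W\ge\dim\mathcal H'/(mn).$$

By Lemma 4.1, $\mu$ acts on $\mathcal H$ as the $(d-1)$-fold tensor power of its action on the solutions of (2). Write $J_l$ for a Jordan block of size $l$. The first two factors contain the summand $J_2\otimes J_2$, and hence $J_3$. For each block $J_l$ of the remaining $d-3$ factors, $J_3\otimes J_l$ contains a summand $J_{l+2}$. On that summand, $(\mu^m-1)(\mu^n-1)$ has rank at least $l$. Summing gives $\dim\mathcal H'\ge N^{d-3}$, and (6) finishes the proof. ∎

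## 5 Irrational temperatures and Gaussian-Softmax distributions

The remaining models are governed by a difference equation. We use a form of the criterion in [7], and include a proof in Appendix A.5.

**Lemma 5.1 (Telescoping).** *Let $\mathbb F\supset\mathbb C$ be a differential field of meromorphic functions on $\mathbb C$. Suppose that the shift $\sigma u(z)=u(z+h)$ is an automorphism of $\mathbb F$ that fixes only constants. Let $u$ be meromorphic, with $\sigma u-u=g\in\mathbb F$. If $u$ satisfies an algebraic differential equation over $\mathbb F$, then*
$$\sum_ic_ig^{(i)}=\sigma v-v\tag{7}$$
*for some $v\in\mathbb F$ and finitely many constants $c_i$, not all zero.*

**Theorem 5.2 (Differential transcendence).** *Consider the Gumbel-Softmax with irrational $\tau$, or the Gaussian-Softmax with any $\tau>0$. For almost every $(\theta_2,\dots,\theta_d)$, and for every $\theta_2$ when $d=2$, the response function satisfies no algebraic differential equation over $\mathbb C(z)$. In particular, $\ell(f)=\infty$.*

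*Proof.* First let $d=2$, and translate so that $\theta_2=0$. Let $\nu$ be the density of $\gamma_2-\gamma_1$. By (1),
$$f'(z)=\frac1{2\pi}\int_{\mathbb R}e^{-ikz}\,\hat\nu(k)\,\frac{\pi\tau k}{\sinh\pi\tau k}\,dk.$$
Since $\hat\nu$ decays exponentially, $f'$ is holomorphic in a strip wider than $|\mathrm{Im}\,z|\le\pi\tau$. Put $h=2\pi i\tau$ and $u(z)=f'(z-h/2)/h$. The integral gives $\sigma u-u=\nu'$, and this equation extends $u$ meromorphically to $\mathbb C$. It suffices to rule out (7) with $g=\nu'$.

*Gumbel perturbations.* Take $\mathbb F=\mathbb C(X)$ with $X=e^z$, so that $\nu=X/(1+X)^2$. Here $\sigma X=\omega X$, and $\omega=e^{2\pi i\tau}$ is not a root of unity. So $\sigma$ fixes only constants.

The left side of (7) has exactly one pole in $\mathbb C^*$, at $X=-1$. Thus $v$ has a pole on the orbit $\{-\omega^k\}$. If $k_-$ and $k_+$ are the least and greatest indices of such poles, then $\sigma v-v$ has poles at both $-\omega^{k_--1}$ and $-\omega^{k_+}$. This is a contradiction.

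*Gaussian perturbations.* Take $\mathbb F=\mathbb C(z,X,Z)$, with $X=e^{-hz/2}$ and $Z=e^{-z^2/4}$. These generators are algebraically independent, and $\nu$ is a multiple of $Z$. With $\omega=e^{2\pi^2\tau^2}>1$,
$$\sigma X=\omega X,\qquad\sigma Z=\sqrt\omega\,XZ.$$
A nonzero $r\in\mathbb C(z)$ can satisfy $\sigma r=\omega^lr$ only if $l=0$ and $r$ is constant. Expand a fixed element of $\mathbb F$ as a Laurent series in $Z$. Comparing orders of vanishing at $X=0$ leaves only the term $Z^0$. Expanding that term in $X$ shows that it is constant.

The left side of (7) is $C(z)Z$ for a nonzero polynomial $C$. The coefficient $v_1\in\mathbb C(z)(X)$ of $Z$ in $v$ therefore satisfies
$$\sqrt\omega\,X\,\sigma v_1-v_1=C(z).$$
Let $\Delta\in\mathbb C(z)[X]$ be the monic part of the denominator of $v_1$ that is prime to $X$. The equation forces $\sigma\Delta=\omega^{\deg\Delta}\Delta$. The constant coefficient of $\Delta$ then gives $\deg\Delta=0$. So $v_1$ is a nonzero Laurent polynomial in $X$. The left side then contains at least two distinct powers of $X$, which is a contradiction.

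*General $d$.* Fix a finite set of monomials in $z,f,f',\dots$. Their Wronskian in $z$ is analytic in $(z,\theta_2,\dots,\theta_d)$. As $\theta_3,\dots,\theta_d\to-\infty$, it converges to the Wronskian of the binary model, by dominated convergence. That limit is not identically zero. Hence the monomials are linearly dependent only for a null set of $(\theta_2,\dots,\theta_d)$. There are countably many finite sets of monomials, so the theorem follows. ∎

Theorems 4.4, 4.5 and 5.2 give the classification stated in the abstract. We do not know whether the null set in Theorem 5.2 is empty for $d\ge3$.

## 6 An explicit formula

Let $\tau=1$ and $a_i=e^{\theta_i}$. Then $S(x)=2\sqrt x\,K_1(2\sqrt x)$ and $-S'(x)=2K_0(2\sqrt x)$, where $K_0,K_1$ are modified Bessel functions. Consequently the Gumbel-Softmax satisfies
$$p_1=a_1\prod_{j=2}^d(-2a_j\partial_{a_j})\,I,\qquad I=\int_0^\infty r\prod_{i=1}^dK_0(\sqrt{a_i}\,r)\,dr.\tag{8}$$

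**Proposition 6.1 (Three outcomes).** *Let $d=3$ and $\tau=1$. Suppose that $\sqrt{a_1},\sqrt{a_2},\sqrt{a_3}$ are the sides of a triangle with opposite angles $\alpha_i$. Put*
$$c_i=a_1+a_2+a_3-2a_i,\qquad\Lambda=c_1c_2+c_2c_3+c_3c_1,\qquad\mathrm{Vol}=\frac12\sum_{i=1}^3\sum_{k\ge1}\frac{\sin2k\alpha_i}{k^2}.$$
*Then*
$$p_1=\frac{a_1c_1}{\Lambda}+\frac{a_1}{\Lambda^2}\sum_{j=2}^3a_j(2\Lambda-3c_1c_j)(\theta_j-\theta_1)+\frac{4a_1a_2a_3(3c_2c_3-\Lambda)}{\Lambda^{5/2}}\,\mathrm{Vol}.$$

*Proof.* The known evaluation of the two-loop vacuum integral [8, Equation (78)], which equals $4I$, reads $I=\mathrm{Vol}/\sqrt\Lambda$. The law of sines gives $d\,\mathrm{Vol}=-\frac12\sum_i\theta_i\,d\alpha_i$. For $\{i,j,k\}=\{1,2,3\}$, the law of cosines gives $\partial_{a_i}\alpha_i=\Lambda^{-1/2}$ and $\partial_{a_i}\alpha_j=-c_k/(2a_i\sqrt\Lambda)$. Since $\partial_{a_i}\Lambda=2c_i$,
$$\partial_{a_i}I=-\frac{c_iI}{\Lambda}-\frac{c_k(\theta_i-\theta_j)+c_j(\theta_i-\theta_k)}{4a_i\Lambda}.$$
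Apply this twice in (8), and simplify using $\Lambda=2a_ic_i+c_jc_k$. ∎

Other parameters are reached by analytic continuation. The quantity $\mathrm{Vol}$ is the volume of the ideal hyperbolic tetrahedron with dihedral angles $\alpha_i$. For example, at $\theta=(\log2,0,0)$ the softmax gives $p_1=1/2$. The Gumbel-Softmax gives $p_1=2\mathsf G-2\log2\approx0.4456$, where $\mathsf G$ is Catalan's constant.

## References

1. H. Cohen Indelman, T. Hazan. On the statistical representation properties of the Perturb-Softmax and the Perturb-Argmax probability distributions. arXiv:2406.02180.
2. C. Maddison, A. Mnih, Y. W. Teh. The Concrete distribution. ICLR, 2017.
3. E. Jang, S. Gu, B. Poole. Categorical reparameterization with Gumbel-Softmax. ICLR, 2017.
4. D. Chow. Properties of the Concrete distribution. arXiv:2211.01306.
5. D. Pirjol. The logistic-normal integral and its generalizations. J. Comput. Appl. Math., 2013.
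6. N. Kurokawa, M. Wakayama. Differential algebraicity of multiple sine functions. Lett. Math. Phys., 2005.
7. C. Hardouin, M. Singer. Differential Galois theory of linear difference equations. Math. Ann., 2008.
8. L. Adams, C. Bogner, S. Weinzierl. The two-loop sunrise graph with arbitrary masses. arXiv:1302.7004.
9. K. Bönisch, F. Fischbach, A. Klemm, C. Nega, R. Safari. Analytic structure of all loop banana amplitudes. arXiv:2008.10574.
10. G. Brunello, W. Flieger, Y. Goto, S.-J. Matsubara-Heo, N. Takayama. Banana D-modules. arXiv:2611.27546.
11. M. Singer. Solving homogeneous linear differential equations in terms of second order linear differential equations. Amer. J. Math., 1985.
12. F. Loeser, C. Sabbah. Équations aux différences finies et déterminants d'intégrales de fonctions multiformes. Comment. Math. Helv., 1991.
13. N. Katz. *Exponential Sums and Differential Equations*. Princeton, 1990.
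14. F. Beukers, G. Heckman. Monodromy for the hypergeometric function ${}_nF_{n-1}$. Invent. Math., 1989.
15. R. Hotta, K. Takeuchi, T. Tanisaki. *D-Modules, Perverse Sheaves, and Representation Theory*. Birkhäuser, 2008.
16. M. van der Put, M. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.
17. P. Hartman. *Ordinary Differential Equations*. Wiley, 1964.

## A Appendix

### A.1 Proof of Lemma 3.1

The Galois group of a subquotient is a quotient of that of $Bq$, and simple subalgebras lift by Levi's theorem. So we may take $G$ to be the group of $Bq$.

Adjoin $x=e^{-nz}$ to every field in a tower for $q$. This gives a tower over $\mathbb C(x)$, whose first step adjoins the antiderivative $z$. Let $\mathfrak g_i\subset\mathrm{Lie}(G)$ be the Lie algebra of the Galois group over its $i$-th field.

An algebraic step does not change $\mathfrak g_i$. Every other step is a Picard–Vessiot extension whose Lie algebra embeds in $\mathfrak{gl}_r$. By the Galois correspondence, $\mathfrak g_{i+1}$ is then an ideal of $\mathfrak g_i$, and $\mathfrak g_i/\mathfrak g_{i+1}$ is a subquotient of $\mathfrak{gl}_r$.

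Suppose that $\mathfrak a\subset\mathrm{Lie}(G)$ is simple and does not embed in $\mathfrak{gl}_r$. By Levi's theorem it is not a subquotient of $\mathfrak{gl}_r$, so by induction it lies in every $\mathfrak g_i$. The last field contains $q$, so $\mathfrak aq=0$. The same holds for all $G$-conjugates of $\mathfrak a$. Thus $\mathfrak a$ annihilates the orbit $Gq$, which spans the solution space. This is a contradiction. ∎

### A.2 Proof of Lemma 4.1

*Decay.* Put $u=N(x/\kappa)^{1/N}$. We have $S(x)=\int_0^\infty e^{-v-w}dv$ with $w=(x/v^m)^{1/n}$, and $v+w\ge u$ by the AM–GM inequality. Applying $\delta^i$ multiplies the integrand by a polynomial in $w$. Hence $|\delta^iS|\le C_{i,\eta}e^{-(1-\eta)u}$ for every $0<\eta<1$. All elements of $\mathbb C(x)V$ are therefore $O(e^{-(1-\eta)bu})$ at infinity. The $\mathbb C[x]$-combinations of the products are bounded on $(0,\infty)$.

*Equation (3).* Differentiation under the expectation gives $T\delta=\delta T$. With $\vartheta=v\,d/dv$, integration by parts gives
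$$\mathbb E[E^ng(E)]=\mathbb E[((\vartheta+1)\cdots(\vartheta+n)g)(E)].$$
Applying this to $E$, and with exponent $m$ to $E'$, gives $T(xh)=xQ(\delta)Th$.

*Simplicity.* Let $M_j$ be the $B$-module of the operator $R(-\delta)-a_jx$. In the variable $u$ and the basis $u^{-i}\delta^i$, it is a system $\mathbf s'=(C_j+O(1/u))\mathbf s$. The eigenvalues of $C_j$ are $-\zeta b_j$, for $\zeta^N=1$. The exponential parts $-\zeta b_ju$ are distinct, and the formal monodromy permutes them transitively. So $M_j$ is simple. It follows that $\mathbb C(x)\otimes M=\bigotimes_jM_j$ and its quotient $\mathbb C(x)V$ are semisimple.

The vector $\mathbf e$ of all the products solves the tensor system. After rescaling by powers of $u$, its limiting matrix has eigenvalues $-\sum_j\zeta_jb_j$. The eigenvalue $-b$ is simple, and all others have larger real part. For an asymptotically constant system, the solutions of exponential growth rate at most $\lambda$ form a space whose dimension is the number of limiting eigenvalues with real part at most $\lambda$ [17, Chapter X]. Thus $\mathbf e$ spans the solutions of rate at most $-b$.

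Any $B$-linear projection of $\mathbb C(x)V$, applied to the entries of $\mathbf e$, produces another such solution. The projection is therefore scalar, and $\mathbb C(x)V$ is simple.

Now let $V'\subset V$ be a nonzero $D$-submodule. Then $V/V'$ is a finitely generated torsion $\mathbb C[x^{\pm1}]$-module. Its annihilator is a nonzero $\delta$-stable ideal, and so is the unit ideal. Hence $V'=V$.

*Generic parameters.* We show by induction that $M_2\otimes\dots\otimes M_j$ is simple. Let $M'$ be the product of the factors before $M_j$. By semisimplicity and Schur's lemma, it suffices to show that $M'\otimes M'^*$ and $M_j\otimes M_j^*$ share no nontrivial simple factor.

By genericity, their only common exponential part at infinity is zero. A common simple factor is thus regular singular at $0$ and $\infty$ and has no other singularities. It is therefore the module of some $x^\alpha$, and $M_j\otimes x^\alpha\cong M_j$. Since $\mu$ has a unique nontrivial Jordan block on $M_j$, we get $\alpha\in\mathbb Z$. The factor is trivial.

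So $\mathbb C(x)\otimes M$ is simple, and is isomorphic to its nonzero quotient $BH$. ∎

### A.3 Proof of Lemma 4.2

Give $x$, $\delta$ and $e_i$ the weights $N$, $1$ and $\sum_ji_j$. Let $M_{\le w}$ consist of the elements of $M$ of weight at most $w$.

*Dimension.* As $h$ runs over a basis of $M_{\le w-N}$, the identities $T(xh)=x\,T(Q(\delta)h)$ are $\mathbb C(x)$-linear relations among the images of a basis of $M_{\le w}$. They are independent. Indeed, setting the scalar coefficient $x$ to zero leaves the matrix of the injective map $h\mapsto xh$. The images therefore span a space of dimension at most
$$\dim M_{\le w}-\dim M_{\le w-N}\le N^{d-1}.$$
This space contains $q,\delta q,\dots,\delta^wq$, and $w$ is arbitrary.

*Singularities.* We have $\mathrm{gr}\,D_+=\mathbb C[x,\xi]$ and
$$\mathrm{gr}\,M=\mathbb C[x,\xi_2,\dots,\xi_d]\big/\big(\kappa(-\xi_j)^N-a_jx\big)_j,\qquad\xi=\sum_j\xi_j.$$
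This module is free over $\mathbb C[x]$, and the characteristic polynomial of $\xi$ on it is
$$\prod_{\zeta_2,\dots,\zeta_d}\Big(\xi+(x/\kappa)^{1/N}\sum_j\zeta_jb_j\Big).$$
Write $c\in\mathbb C^*$ as $c=\epsilon\beta^{-N}$. The length of $\mathrm{gr}\,M$ at the prime $\mathfrak p=(x-\kappa c\,\xi^N)$ is the multiplicity of that factor in the characteristic polynomial. This is the number of tuples with $\sum_j\zeta_jb_j=\beta$. It equals one for $\beta=b$, and is at most one for all $\beta$ if $\theta$ is generic.

Such lengths do not depend on the choice of good filtration, and are additive in exact sequences [15, Appendix D]. Since $D_+H$ is a subquotient of $M$, the module $\mathbb C[x,\xi]/\mathrm{gr}\,\mathrm{Ann}_{D_+}(H)$ has length at most one at $\mathfrak p$ in these cases. So some $U\in D_+$ with $UH=0$ has symbol $\bar U\notin\mathfrak p^2$.

By (3), $\psi(U)q=0$. The leading coefficient of $\psi(U)$ in $\delta$ is $\bar U(\kappa x,1)$, which has at most a simple zero at $c$. Such an operator is at worst regular singular at $c$, and its holomorphic solutions there have codimension at most one (Pochhammer's lemma, see [14]). Regularity and the bound on $\mathrm{rank}(g-1)$ pass to subquotients. ∎

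### A.4 Proof of Lemma 4.3

*Construction.* Nonzero polynomials in $\delta$ act bijectively on $C^\infty(0,\infty)/\mathcal K$, so this quotient is an $A$-module. We write $[q]$ for the class of $q$. An element of $\mathcal K$ with finite limits at $0$ and $\infty$ is constant, whereas $q$ has limits $1$ and $0$. So $[q]\ne0$.

By rapid decay, $V\cap\mathcal K=0$. Hence $V$ embeds in the simple module $A\otimes_DV$, and $\mathrm{Ann}_A(H)$ is a maximal left ideal. Each of its elements is a unit of $A$ times an element of $\mathrm{Ann}_{D_+}(H)$. Equation (3) and maximality give
$$\mathrm{Ann}_A[q]=\psi(\mathrm{Ann}_AH).\tag{9}$$
In particular, $A[q]$ is simple.

The module $D[q]$ has finite length, so it has a simple submodule. The $\mathbb C(\delta)$-span of that submodule is $A[q]$. The submodule therefore contains $P(\delta)[q]$ for some $P\ne0$.

Let $\mathcal I=\mathrm{Ann}_D(P(\delta)[q])$, a maximal left ideal, and choose $L\in\mathcal I$ generating $B\mathcal I$. Then $LP(\delta)q\in\mathcal K$. The module $B/BL$ is a subquotient of $Bq$, and it is simple or zero. It is nonzero by (4) and the second assertion, which we prove next.

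*Solutions.* The function
$$F(s)=\phi(s)(e^{2\pi ims}-1)(e^{2\pi ins}-1)$$
is entire and satisfies $F(s+1)=Q(s)F(s)$. Since $\mu=e^{2\pi i\delta}$, we have $F(\delta)\mathcal H=\phi(\delta)\mathcal H'$.

We claim that every $U\in D$ with $U[q]=0$ annihilates $F(\delta)\mathcal H$. After multiplying by a power of $x$, write $U=\sum_{k=0}^wx^kP_k(\delta)$. Put $Q_k(s)=Q(s-1)\cdots Q(s-k)$, so that $\psi(x^k)=Q_k(\delta)x^k$, and define
$$U'=\sum_{k=0}^w(Q_w/Q_k)(\delta)\,x^kP_k(\delta)\in D_+.$$
Then $\psi(U')=Q_w(\delta)U$, so (9) gives $U'H=0$. For $h\in\mathcal H$, termwise,
$$UF(\delta)h=\sum_kF(\delta-k)\,x^kP_k(\delta)h=F(\delta-w)\,U'h=0.$$
This proves the claim. It follows that $\mathcal I$ annihilates $P(\delta)\phi(\delta)\mathcal H'$. Since $\mathcal I$ is maximal, each nonzero element of that space generates a simple $D$-module.

*Convergence.* The recurrence from (2) bounds the coefficients at exponent $\alpha$ by $C^{1+\alpha}/\Gamma(1+N\alpha)$. A bound of this form also holds for products of solutions. Each derivative of $\phi$ at $\alpha$ is $O(C^\alpha\Gamma(1+N\alpha))$. The transformed series therefore converge near zero.

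*Injectivity.* The function $P\phi$ has finitely many zeros on $[0,\infty)$. If $P(\delta)\phi(\delta)h=0$ with $h\in\mathcal H$, then $h$ has finitely many terms, so $h\in\mathcal K$. If $h\ne0$, maximality gives $\mathrm{Ann}_D(h)=\mathrm{Ann}_D(H)$. This forces $H\in\mathcal K$, which is false. ∎

### A.5 Proof of Lemma 5.1

Choose $k$ so that the ideal of relations among $u,u',\dots,u^{(k)}$ in $\mathbb F[X_0,\dots,X_k]$ is nonzero. This ideal is preserved by the map $\Sigma$ that applies $\sigma$ to coefficients and sends $X_i$ to $X_i+g^{(i)}$.

Take a monic relation $\Pi$ with the least leading monomial in a graded order. The relation $\Sigma\Pi-\Pi$ contains only smaller monomials, so $\Sigma\Pi=\Pi$.

The map $\Sigma$ commutes with each $\partial/\partial X_i$. A suitable partial derivative of $\Pi$ is therefore a $\Sigma$-fixed polynomial $\sum_ic_iX_i-v$ of degree exactly one. Comparing linear coefficients shows that the $c_i$ are fixed by $\sigma$, and hence constant. Comparing constant coefficients gives (7). ∎
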